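# Device Selection in Distributed Quantum Learning: Lower Bounds and Echo-Based Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fidelity-aware distributed quantum learning (DQL), all $U$ devices spend measurements, but only the $M$ best-scoring devices affect the global model. We determine how much of the discarded effort a well-designed score can recover. We consider $P$-parameter circuits with a full-batch loss given by a $\pm1$ observable, bounded gradient diversity, and a start inside a Polyak–Łojasiewicz basin. Each device calls its data encoder at most $n$ times per round. With the regularity constants fixed, we prove two results. (i) For stateless devices that take ordinary shots, the optimal number of rounds for loss gap $\epsilon\to0$ is $\Theta(P^2/(\epsilon Mn\Gamma))$, where $\Gamma=\min\{n,\ln(eU/M)\}$. Apart from the factor $P^2$, the lower bound holds for every local quantum computation that never inverts the encoder, if encoders may be reshuffled between rounds. (ii) With a noiseless echo circuit that inverts the encoder and $n\ge4$, one selected device per round attains the full-participation rate $O(P^2/(\epsilon Un))$, up to an additive $O(P\log\frac1\epsilon\log\log\frac1\epsilon)$ rounds. For $M=1$, $n=4$ and $U\ge P/\epsilon$, this is an exponential separation from inverse-free protocols, even those with quantum memory. All communication is classical. We also bound the cost of false echo clicks from both sides.

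## I. Introduction

DQL trains one variational circuit on data held by many quantum devices. Its gradients are estimated from measurement shots, and its server usually aggregates only a few devices per round. Shot noise and partial participation therefore limit convergence together.

### A. Motivation: Shots Spent on Unselected Devices

Pokharel, Shaon, Morris and Nguyen [1] proposed a distinctive form of partial participation. All $U$ devices train, each obtains a fidelity score from its measurements, and the server keeps the best $M$. They report a trade-off between convergence, $M$ and the number of shots $H$. Their analysis treats the selection as unbiased sampling. Its shot-noise term is proportional to $P/H$ and does not decrease with the number of rounds.

Selecting *after* measuring permits more than sampling does, because the ranking carries information about the other $U-M$ devices. ***How far can the trade-off in [1] be improved by the best possible score?*** In our model, the answer depends on whether a device can undo its data encoding.

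### B. Related Work

*1) Convergence of DQL:* Ngo et al. [2] bound federated averaging under uniform sampling, with a shot term inversely proportional to the number of sampled devices. Emori et al. [3] use echo circuits to calibrate noise for aggregation weights. For a single device, Harrow and Napp [4] prove black-box measurement lower bounds, and Ding et al. [5] analyze random coordinate descent. *These works do not address the best score that depends on measurement outcomes.*

*2) Data-dependent selection:* Chen, Horváth and Richtárik [6] sample clients by update norm, which in the worst case is no better than uniform sampling. Censoring of uninformative sensors goes back to [7], and logarithmic gains from keeping extreme observations occur in subdata selection [8]. Our lower bound adapts the Fisher-information method of Barnes, Han and Özgür [9]. *Their constraint is message length, whereas our selected messages are unlimited and silence is informative.*

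*3) Postselection and inverse access:* Postselected metrology concentrates Fisher information into rare outcomes [10], [11], to an extent limited by noise [12]. This idea underlies our upper bound, but its filters need a good estimate of the state. We obtain a filter from echo verification [13], [14], by unbalancing the reference amplitude. Tang and Wright [15] prove that amplitude estimation needs inverses for its speedup, because forward queries to random phases decohere. Our Lemma 4 is a variant of their idea. *Their separation concerns total queries, while ours concerns rounds and reports.*

### C. Key Contributions

All results concern full-batch losses given by a $\pm1$ observable. The upper bounds assume bounded gradient diversity. Bounds on the loss gap assume a start in a Polyak–Łojasiewicz (PL) basin, whose constants we fix in this summary.

- For stateless devices that take shots, the best score improves on random selection by exactly the order $\min\{n,\ln(eU/M)\}$ as $\epsilon\to0$. The lower bound extends, without its factor $P^2$, to all inverse-free protocols with reshuffled encoders (Section II).
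- A stateless protocol with $M=1$, $n\ge4$ and noiseless echoes recovers the full gain $U$, up to an additive term polylogarithmic in $1/\epsilon$. It needs no estimate of the data state and allows non-identical devices (Section III).
- With sign-symmetric false clicks at a common rate $\nu$, and stateless echo protocols with $M=1$ and fixed $n\ge4$, the effective number of devices as $\epsilon\to0$ is $\Theta(\min\{U,1/\nu\})$ (Section III).

## II. System Model

### A. Baseline DQL Framework

As in [1], the circuit is $C(w)=\prod_{p=1}^P e^{-iw_pG_p/2}V_p$, with Pauli strings $G_p$ and fixed gates $V_p$. The observable $Z$ has eigenvalues $\pm1$. Both are known. Device $u$ has a black-box encoder $E_u$ that prepares its data state $|\psi_u\rangle=E_u|0\rangle$. This state may be a superposition over a labeled dataset. The losses are

$$f_u(w)=\langle\psi_u|C(w)^\dagger ZC(w)|\psi_u\rangle,\qquad f=\frac1U\sum_{u=1}^U f_u .$$

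Write $h=f-\min f$ and $g=\|\nabla f\|^2$. The parameter-shift rule [16] states that

$$\partial_pf_u(w)=\tfrac12\big[f_u(w+\tfrac\pi2e_p)-f_u(w-\tfrac\pi2e_p)\big].\tag{1}$$

Iterating it bounds every partial derivative of every order by one. Hence $\|\nabla^2f\|\le P$, and

$$f(w+te_p)\le f(w)+t\,\partial_pf(w)+t^2/2,\qquad(\partial_pf)^2\le2h.\tag{2}$$

### B. Score-Based Client Participation

Each of $K$ rounds has three steps.

1. The server sends every device a classical message.
2. Each device makes at most $n$ encoder calls and computes a real score.
3. The server receives the identities and complete classical records of the $M$ highest-scoring devices, and nothing else. Ties are broken by index.

Classical randomness may be shared, but entanglement may not. We distinguish two kinds of access here and add a third in Section III.

- In a **shot protocol**, each call prepares $C(w)|\psi_u\rangle$ at an adaptively chosen $w$ and measures $Z$.
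- In a **forward protocol**, a device runs any quantum computation with finite-outcome measurements. It may call $E_u$ or controlled-$E_u$, but not $E_u^\dagger$.

A **stateless** device erases its memory after each round. Its encoder may then be replaced by another with the same loss $f_u$, for example by reshuffling the dataset. A **persistent** device keeps its encoder and its memory, including quantum memory in a forward protocol.

Algorithm 1 of [1], run with full batches and locally computed scores, is a stateless shot protocol. With $T$ local steps of $H$ shots per shifted circuit, its budget is $n=2PTH$.

### C. Convergence Analysis

An **agent** is a device–round pair in the stateless case and a device in the persistent case. There are $A$ agents, each makes at most $N$ calls, and at most $R$ are ever selected.

| Devices | $A$ | $N$ | $R$ |
|---|---|---|---|
| Stateless | $KU$ | $n$ | $KM$ |
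| Persistent | $U$ | $Kn$ | $\min\{U,KM\}$ |

Set $\Gamma=\min\{N,\ln(eA/R)\}$. For stateless devices, $\Gamma=\min\{n,\ln(eU/M)\}$.

**Assumption 1 (Gradient diversity).** *For a known $\rho\ge1$ and all $w$, $\frac1U\sum_u\|\nabla f_u(w)\|^2\le\rho\,g(w)$.*

This is the diversity assumption of [1], with $\rho=\lambda U$.

**Assumption 2 (PL basin).** *For known $\mu\in(0,1]$ and $\Delta>0$, the starting point satisfies $h(w_0)\le\Delta$, and $g\ge2\mu h$ wherever $h\le2\Delta$.*

The global PL condition of [1] must be localized, because a nonconstant periodic loss has zero gradient at its maximum.

Let $\mathcal F_P$ be the class of instances, on any number of qubits, with $\rho=1$, $\mu=1/16$, $\Delta=1/8$ and $w_0=0$. A protocol **reaches accuracy $\epsilon$** if, on every instance under consideration, its output satisfies $h(\hat w)\le\epsilon$ with probability at least $3/4$.

### D. Lemmas

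The *seed* consists of all classical randomness. The *transcript* is everything the server receives. The symbol $I(\theta)$ denotes Fisher information, summed over outcomes of positive probability. All proofs are in the Appendix.

**Lemma 1 (Information under selection).** *Suppose each agent learns about $\theta\in\mathbb R^d$ only through at most $N$ adaptively chosen experiments. Each experiment has finitely many outcomes with smooth positive probabilities. Suppose the gradient $\xi$ of its log-likelihood satisfies $\|\xi\|\le b$ and $\mathbb E\|\xi\|^2\le v$. Then, for every seed, the transcript satisfies*

$$\operatorname{tr}I(\theta)\le8R\Gamma(Nv+b^2\Gamma).$$

**Lemma 2 (Estimation).** *Let $d\delta^2=1536\epsilon$, and let $\theta$ be uniform on $[-\delta,\delta]^d$. Suppose a smooth finite-outcome model has $\operatorname{tr}I(\theta)\le\mathcal I$ on this cube. If an estimator achieves $\|\hat\theta-\theta\|^2\le12\epsilon$ with probability at least $1/2$, then $\mathcal I\ge10^{-5}d^2/\epsilon$.*

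**Lemma 3 (Hard landscape).** *Let $\epsilon\le10^{-4}$, $P\delta^2=1536\epsilon$ and $\theta\in[-\delta,\delta]^P$. There is an instance in $\mathcal F_P$, with $C$ and $Z$ independent of $\theta$, in which every device has loss*

$$f(w)=-\tfrac12\prod_{p=1}^P\cos^2\frac{w_p-\theta_p}2 .$$

*It satisfies $\|\nabla f\|\le1/4$ and $\|\nabla^2f\|\le1/2$. If $h(\hat w)\le\epsilon$, then the representative of $\hat w$ in $(-\pi,\pi]^P$ lies within $\sqrt{12\epsilon}$ of $\theta$.*

For the next lemma, let $D$ be a power of two and $R_y(t)=e^{-it\sigma_y/2}$. For signs $x\in\{\pm1\}^D$ and unit complex numbers $z_j$, define

$$E_{x,z}=\Big(\sum_{j=1}^Dz_j|j\rangle\langle j|\otimes R_y(-x_j\pi/4)\Big)(\mathsf{Had}^{\otimes\log_2D}\otimes I).\tag{3}$$

**Lemma 4 (Forward calls act as samples).** *Let $|\theta|\le1/2$ and $D\ge4N^2$, and let $\theta_D$ be a multiple of $2/D$ nearest to $\theta$. Give each agent an independent encoder (3), with independent uniform phases and with $x$ uniform among strings of mean $\theta_D$. Every forward protocol is then simulated, within total variation $4AN^2/D$, by a protocol whose agents each see only $N$ independent signs of mean $\theta$. The simulating protocol does not depend on $\theta$.*

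**Theorem 1 (Limits of selection).** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le10^{-4}$, and let a stateless or persistent protocol reach accuracy $\epsilon$ on $\mathcal F_P$.*

*(a) If it is a shot protocol, then $RN\Gamma\ge cP^2/\epsilon$.*

*(b) If it is a forward protocol, then $RN\Gamma\ge c/\epsilon$. This also holds if the goal is replaced by $g(\hat w)\le2\epsilon$.*

**Theorem 2 (A matching shot protocol).** *Under Assumptions 1 and 2, a stateless shot protocol reaches accuracy $\epsilon$ in*

$$K\le\frac{4480\,P^2}{\mu^2Mn\Gamma\epsilon}+K_0$$

*rounds, where $K_0$ depends on $P,U,M,n,\rho,\mu,\Delta$ but not on $\epsilon$.*

**Remark 1.** Put $n=2PTH$. For large $K$, the best loss gap of a stateless shot protocol on $\mathcal F_P$ is

$$\Theta\!\left(\frac{P}{KMTH\,\min\{PTH,\ \ln(eU/M)\}}\right).$$

Inside the basin $g\ge2\mu h$, so the lower bound also applies there to the squared gradient norm used in [1].

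**Remark 2.** After a burn-in, the protocol of Theorem 2 selects the devices with the smallest empirical variance. Variance ranking is therefore order-optimal, provided each device spends its shots on one random coordinate and the step size decays.

## III. Design of Echo-Based Participation in DQL

### A. Framework Overview

An ordinary shot returns a nearly fair coin when the derivative is small, so each record contains little information. We replace it with a test that is usually silent. Its rare clicks indicate the sign of the derivative with constant bias when the reference amplitude matches the derivative's size. The server only needs to hear the first click in the network.

### B. Echo Test and Noise Model

Fix a coordinate $p$ and a reference amplitude $\beta\ge0$. Prepare a shift qubit in $|+\rangle$, a reference qubit in $(\beta|0\rangle+|1\rangle)/\sqrt{1+\beta^2}$, and the data register in $|0\rangle$. Let $|\tau\rangle$, $\tau=\pm1$, be the $\sigma_z$ eigenstates of the shift qubit, and put

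$$W=\sum_{\tau=\pm1}|\tau\rangle\langle\tau|\otimes C(w+\tau\tfrac\pi2e_p)E_u .$$

Apply $W$, then $\sigma_z\otimes Z$ controlled on the reference qubit, then $W^\dagger$. The test **clicks** if the shift qubit and data register are found in $|+\rangle|0\rangle$. The sign $s$ of a click is the result of measuring $\sigma_x$ on the reference qubit.

One test costs two calls, one to $E_u$ and one to $E_u^\dagger$. Neither call is controlled.

To model noise, we replace the result with probability $\nu\in[0,1/2]$ by a click with a uniformly random sign. This happens independently across tests, and $\nu$ is known and common to all devices. An **echo protocol** uses shots and these tests, with adaptive choices of $w$, $p$ and $\beta$.

**Lemma 5 (Click law).** *With $a=\partial_pf_u(w)$, a click of sign $s$ has probability*

$$(1-\nu)\frac{(\beta+sa)^2}{2(1+\beta^2)}+\frac\nu2 .$$

### C. Selection Rule

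Let $n\ge4$ and $m=\lfloor n/2\rfloor-1$, so that $m\ge n/5$.

**Algorithm 1: One round of echo-based participation ($M=1$)**

1. The server broadcasts $w$ and $\beta$.
2. Each device runs up to $m$ tests on independent uniform coordinates, stopping at its first click. If none clicks, it sets $\tau_u=m$ and has no vote.
3. If test $i$ clicks on coordinate $p$ with sign $s$, the device draws $t$ uniformly from $(0,1)$. It sets $\tau_u=i-1+t$ and records the vote $(p,s)$.
4. A device with a vote runs one more test on a fresh uniform coordinate. If that test clicks, it erases the vote with probability $t$, leaving $\tau_u$ unchanged.
5. The score is $-\tau_u$. If the selected device holds a vote, the server sets $w\leftarrow w-\eta se_p$.

The ranking can be implemented with timers, as in [17], and a vote has $O(\log P)$ bits. Step 4 removes the bias that a race would otherwise create among devices with different click rates.

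### D. Convergence Guarantees

Let $\pi_u(p,s)$ be the probability that one test of device $u$ picks $p$ and clicks with sign $s$. Put $\pi_u=\sum_{p,s}\pi_u(p,s)$ and $\Lambda=\sum_u\pi_u$.

**Lemma 6 (Unbiased race).** *The server receives the vote $(p,s)$ with probability $\bar\tau\sum_u\pi_u(p,s)$, where $\bar\tau=\mathbb E\min_u\tau_u$. Moreover,*

$$\tfrac12\min\{m,1/\Lambda\}\le\bar\tau\le\min\{m,1/\Lambda\}.$$

**Lemma 7 (Drift).** *Let Assumption 1 hold. For $\gamma,\ell>0$, run Algorithm 1 with $\beta^2=\nu+\rho\gamma/P$ and $\eta=\gamma/(P\beta\ell)$. Let $Y_b=-\eta s\,\partial_pf+b\eta^2$ if a vote $(p,s)$ is received, and $Y_b=0$ otherwise. There is a number $Q$, independent of $w$ and $\ell$, with*

$$\frac{\rho P}\gamma\le Q\le\frac{P^2}{\gamma^2}\Big(\frac1{mU}+\nu\Big)+\frac{\rho P}\gamma,\tag{4}$$

*such that for $0<b\le\ell/4$,*

$$\mathbb EY_b\le-\frac1{8\ell Q}\quad\text{if }g\ge\gamma,\qquad\mathbb EY_b\le\frac{2b}{\ell^2Q}\quad\text{always}.$$

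**Theorem 3 (One report per round suffices).** *Let Assumption 1 hold, with stateless devices, $M=1$ and $n\ge4$. All implied constants below are absolute.*

*(a) From any starting point, Algorithm 1 with suitable $\beta,\eta$ has the following guarantee. A uniformly chosen iterate satisfies $g<\epsilon$ with probability at least $3/4$ after*

$$K=O\!\left(\frac{P^2}{\epsilon^2}\Big(\frac1{Un}+\nu\Big)+\frac{\rho P}\epsilon\right)\text{ rounds}.$$

*(b) If Assumption 2 also holds, $\epsilon<\Delta$ and $J=\lceil\log_2(\Delta/\epsilon)\rceil$, then Algorithm 1 with a fixed schedule of $\beta,\eta$ reaches accuracy $\epsilon$ in*

$$K=O\!\left(\frac{P^2}{\mu^2\epsilon}\Big(\frac1{Un}+\nu\Big)+\frac{\rho P}\mu J\ln(8J)\right)\text{ rounds}.$$

**Theorem 4 (Limits of echoes).** *There is an absolute $c>0$ such that every echo protocol reaching accuracy $\epsilon\le10^{-4}$ on $\mathcal F_P$ satisfies $KUn\ge cP^2/\epsilon$, even when $M=U$. If $\nu>0$, it also satisfies*

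$$R\Gamma(N+\Gamma/\nu)\ge cP^2/\epsilon .$$

**Remark 3.** Consider stateless echo protocols on $\mathcal F_P$ with $M=1$ and $n\ge4$. Theorems 2–4 show that, as $\epsilon\to0$, the optimal number of rounds is

$$\frac{P^2}{\epsilon\,\min\{Un,\ n+1/\nu\}}$$

up to a factor $O(\Gamma^2)$. The factor is constant if $\nu=0$ or $n$ is fixed. Thus the fidelity of the echo determines how many devices one report can represent.

## IV. Comparison of Results

Take $\mathcal F_P$ with $M=1$, $n=4$ and $\epsilon\le10^{-4}$. The three lower bounds below follow from Theorem 1 and $\Gamma\le N$, and they hold for every $U$. The upper bound follows from Theorem 3(b).

| Access | Devices | Rounds to accuracy $\epsilon$ |
|---|---|---|
| Shots | Stateless | $\Omega(P^2/\epsilon)$ |
| Any forward computation | Stateless | $\Omega(1/\epsilon)$ |
| Any forward computation | Persistent, with quantum memory | $\Omega(\epsilon^{-1/3})$ |
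| Echoes, $U\ge P/\epsilon$, $\nu\le\epsilon/P$ | Stateless | $O(P\log\frac1\epsilon\log\log\frac1\epsilon)$ |

The separation is in rounds and reports. The total number of encoder calls remains $\Omega(P^2/\epsilon)$ for echo protocols.

The results have further limitations. They omit mini-batch noise, nonlinear losses and hardware errors other than the stated false clicks. Theorem 4 concerns the tests of Section III-B, rather than arbitrary circuits with inverses. We do not prove optimality of the dependence on $\mu$, the additive terms, or the rate in Theorem 3(a). We report no experiments and do not address the security design of [1].

## V. Conclusion

For stateless devices taking ordinary shots, under bounded diversity and a PL basin, we identified the asymptotically optimal trade-off between rounds, shots and subset size. The best score gains at most a logarithmic factor over random selection. An accurate echo test lets one report per round attain the leading term of full participation. Extending this to mini-batches and general hardware noise remains open.

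## Appendix: Detailed Derivations

### A. Proof of Lemma 1

Fix the seed, and give each agent $a$ its own copy $\theta_a$ of the parameter.

*Factorization.* An attainable transcript $\mathsf T$ determines all server messages. Feed these messages to agent $a$. Call its outcomes *compatible* with $\mathsf T$ if, in each of its rounds, one of the following holds:

- $\mathsf T$ lists it, and its record agrees with $\mathsf T$;
- $\mathsf T$ does not list it, and it ranks below every listed device.

Listed records determine listed scores, so compatibility concerns $a$ alone. Let $q_a(\mathsf T)$ be its probability. By induction over rounds, a run produces $\mathsf T$ exactly when all agents are compatible. Hence $\Pr(\mathsf T)=\prod_aq_a(\mathsf T)$.

Put $s_a=\nabla_{\theta_a}\ln q_a$. Differentiating $\sum_{\mathsf T}\prod_aq_a=1$ in $\theta_a$ and $\theta_{a'}$ gives $\mathbb E\langle s_a,s_{a'}\rangle=0$ for $a\ne a'$. Setting all copies equal to $\theta$ yields

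$$\operatorname{tr}I=\sum_a\mathbb E\|s_a\|^2 .$$

Let $S_a$ be the sum of $\xi$ over the experiments of agent $a$. It is a martingale sum with at most $N$ terms, and $s_a=\mathbb E[S_a\mid\mathsf T]$. Let $B_a$ be the event that $a$ is ever selected, so that $\sum_a\Pr(B_a)\le R$.

*Unselected agents.* With the messages held fixed, $\nabla q_a=\mathbb E[S_a(\mathbf 1_{\rm compatible}-q_a)]$. Cauchy–Schwarz gives $\|s_a\|^2\le Nv(1/q_a-1)$. Also,

$$\mathbb E[\mathbf 1_{B_a^c}/q_a]=\sum_{\mathsf T\text{ omitting }a}\ \prod_{a'\ne a}q_{a'}(\mathsf T)\le1,$$

because the summands are transcript probabilities when $a$ is forced to rank last. Therefore $\mathbb E[\mathbf 1_{B_a^c}\|s_a\|^2]\le Nv\Pr(B_a)$. These terms total at most $RNv$.

*Selected agents.* Jensen's inequality gives $\mathbb E[\mathbf 1_{B_a}\|s_a\|^2]\le\mathbb E[\mathbf 1_{B_a}\|S_a\|^2]$. These terms total at most $Rb^2N^2$, which proves the lemma when $\Gamma=N$.

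Otherwise $\Gamma=\ln(eA/R)\ge1$. We use the following consequence of [18, Theorem 3.4]. A Hilbert-space martingale with increments of norm at most $b$, and total conditional variance at most $Nv$, satisfies

$$\Pr(\|S\|\ge t)\le2\exp\Big(-\frac{t^2}{2Nv+2bt/3}\Big).$$

With $\phi(x)=4Nvx+2b^2x^2$, this gives $\Pr(\|S_a\|^2\ge\phi(x))\le2e^{-x}$. Thus

$$\mathbb E[\mathbf 1_{B_a}\|S_a\|^2]\le\Pr(B_a)\phi(\Gamma)+\int_\Gamma^\infty2e^{-x}\phi'(x)\,dx=\Pr(B_a)\phi(\Gamma)+8e^{-\Gamma}\big(Nv+b^2(\Gamma+1)\big).$$

Since $Ae^{-\Gamma}=R/e$, the sum over agents is at most $R(7Nv\Gamma+8b^2\Gamma^2)$. Adding $RNv$ completes the proof. ∎

### B. Proof of Lemma 2

By Cauchy–Schwarz, $\sum_y|\partial_p\Pr_\theta(y)|\le\sqrt{I_{pp}}$. Outcomes of probability zero have zero derivative and contribute nothing. Replacing $\theta_p$ by zero therefore changes the law by at most $\frac12\int_{-\delta}^\delta\sqrt{I_{pp}}\,d\theta_p$ in total variation.

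After this replacement the observation is independent of $\theta_p$. Hence

$$\Pr(|\hat\theta_p-\theta_p|\le\delta/8)\le\tfrac18+\delta\,\mathbb E\sqrt{I_{pp}} .$$

The expected number of coordinates estimated this well is at most $d/8+\delta\sqrt{d\mathcal I}$.

If $\|\hat\theta-\theta\|^2\le12\epsilon=d\delta^2/128$, there are at least $d/2$ such coordinates. Markov's inequality gives $\frac12\le\frac14+2\delta\sqrt{\mathcal I/d}$. Thus $\mathcal I\ge d/(64\delta^2)\ge10^{-5}d^2/\epsilon$. ∎

### C. Proof of Lemma 3

Use the data state $\bigotimes_pR_y(-\theta_p)|0\rangle$ with one extra qubit in $|0\rangle$, and apply $R_y(w_p)$ to qubit $p$. Let $\Pi$ project the first $P$ qubits onto zero, and take

$$Z=\Pi\otimes\big(-\tfrac12\sigma_z+\tfrac{\sqrt3}2\sigma_x\big)+(I-\Pi)\otimes\sigma_x .$$

Then $Z^2=I$ and $f=-F/2$, where $F=\prod_p\cos^2(x_p/2)$ and $x=w-\theta$.

Where $F>0$, put $t_p=\tan(x_p/2)$. Since $1/F=\prod_p(1+t_p^2)$,

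$$1-F\le\ln(1/F)\le\|t\|^2\le1/F-1 .$$

The derivatives are

$$\nabla F=-Ft,\qquad\nabla^2F=Ftt^\top-\tfrac12F\operatorname{diag}(1+t_p^2).$$

So $g\le F(1-F)/4\le1/16$. The Hessian of $F$ is a difference of positive semidefinite matrices of norm at most one, so $\|\nabla^2f\|\le1/2$. Both bounds extend to $F=0$ by continuity.

Now $h=(1-F)/2$. If $h\le1/4$, then $F\ge1/2$ and $g\ge F^2(1-F)/4\ge h/8$. Also $h(0)\le\|\theta\|^2/8\le1/8$. The instance therefore lies in $\mathcal F_P$.

Finally, reduce $x$ to $[-\pi,\pi]^P$, where $F\le e^{-\|x\|^2/4}$. If $h\le\epsilon$, then $\|x\|^2\le-4\ln(1-2\epsilon)\le12\epsilon$. Since $|\theta_p|+|x_p|<\pi$, the representative of $\hat w$ is $\theta+x$. ∎

### D. Proof of Lemma 4

Fix the seed. We may assume that each measurement outcome corresponds to one Kraus operator, since a device can ignore extra information. Let $t$ be a history of one agent, consisting of its messages and outcomes.

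Each call, controlled or not, has the form $B_0+\sum_jz_jB_j(x_j)$. The agent's unnormalized state after $t$ is therefore

$$\sum_{|\alpha|\le N}z^\alpha\,v_{t,\alpha}(x),$$

where $\alpha$ is a nonnegative multi-index. The vector $v_{t,\alpha}$ depends only on those $x_j$ with $\alpha_j>0$. This is where the absence of inverses is used.

Distinct monomials are orthogonal under uniform phases. The phase-averaged probability of $t$, given its messages, is thus $\sum_\alpha\|v_{t,\alpha}(x)\|^2$. Each term is nonnegative and depends on at most $N$ signs.

First suppose the signs are independent with mean $\theta$. The probability of $t$ is then

$$\sum_{j=0}^Nc(t,j)\binom Nj\Big(\frac{1+\theta}2\Big)^j\Big(\frac{1-\theta}2\Big)^{N-j},\qquad c(t,j)\ge0 .$$

These $N+1$ polynomials are linearly independent. Conservation of probability therefore gives $c(\varnothing,j)=1$ and $\sum_{t'}c(t',j)=c(t,j)$. Here $t'$ ranges over the one-step extensions of $t$ with a given next message.

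An agent can now count the number $j$ of positive signs among $N$ samples and move from $t$ to $t'$ with probability $c(t',j)/c(t,j)$. This simulates the interaction exactly.

Now let $x$ be uniform with mean $\theta_D$. After fewer than $N$ signs have been exposed, the next equals $s$ with probability at least

$$\frac{1+s\theta}2-\frac ND\ge\frac{1+s\theta}2\Big(1-\frac{4N}D\Big).$$

By nonnegativity, each history has at least $1-4N^2/D$ times its simulated probability. The encoders are independent, so each joint history has at least $1-4AN^2/D$ times its simulated probability. This gives the total variation bound. ∎

### E. Proof of Theorem 1

(a) Use Lemma 3 with uniform $\theta$. Some seed succeeds with probability at least $1/2$, so Lemma 2 applies with $d=P$.

A shot has outcome probabilities $(1\pm f)/2$, so $\|\xi\|\le(1/4)/(1/2)=1/2$. Lemma 1 and $\Gamma\le N$ give $\operatorname{tr}I\le4RN\Gamma$. Hence $4RN\Gamma\ge10^{-5}P^2/\epsilon$.

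(b) Let $\theta$ be uniform on $[-\delta,\delta]$, where $\delta^2=1536\epsilon$, so $\delta<0.4$. Take the encoders of Lemma 4 with $D\ge\max\{16AN^2,\epsilon^{-1/2}\}$. Then $|\theta_D|\le1/2$.

Apply $R_y(w_1)$ to the last qubit of (3) and measure $Z=-\sigma_z$ on it. The other parameters rotate a spare qubit. Every encoder gives the same loss

$$f(w)=-(\cos w_1+\theta_D\sin w_1)/\sqrt2 .$$

Its amplitude is $\alpha=\sqrt{(1+\theta_D^2)/2}\in[1/\sqrt2,\,0.8]$, and $g=h(2\alpha-h)$. Thus $g\le2h$ everywhere, and $g\ge h$ when $h\le1/4$. Also $h(0)=\alpha-1/\sqrt2<1/8$. The instance lies in $\mathcal F_P$, and either goal implies $g(\hat w)\le2\epsilon$.

This inequality says $|\sin\hat w_1-\theta_D\cos\hat w_1|\le2\sqrt\epsilon$. It forces $|\sin\hat w_1|\le0.52$, and hence $|\cos\hat w_1|\ge0.85$. Consequently

$$|\tan\hat w_1-\theta|\le2.4\sqrt\epsilon+1/D\le\sqrt{12\epsilon}.$$

By Lemma 4, the simulating protocol achieves this with probability at least $3/4-1/4$. Its samples have $|\xi|\le2$. Fix a seed, including the simulation coins, that succeeds with probability at least $1/2$. Lemmas 1 and 2 give $64RN\Gamma\ge10^{-5}/\epsilon$. ∎

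### F. Proof of Theorem 2

By (1), a shot at a random shift $w\pm\frac\pi2e_p$, multiplied by the sign of the shift, is a sign of mean $\partial_pf_u(w)$.

Each device picks a uniform coordinate $p_u$ and sums $n$ such signs to obtain $X_u$. The server selects the set $\mathcal M$ with the largest $|X_u|$, using random tie-breaking. It updates

$$w\leftarrow w-\eta\mathbf v,\qquad\mathbf v=\sum_{u\in\mathcal M}X_ue_{p_u}.$$

*Selection gain.* Let $\Xi=\mathbb E\sum_{u\in\mathcal M}X_u^2$ when all signs are fair. We claim that $\Xi\ge Mn\Gamma/112$.

Put $j=\min\{n,\lfloor\frac13\ln(U/M)\rfloor\}$. If $j=0$, then $\Gamma<4$, and the claim follows from $\Xi\ge Mn$.

Otherwise $\Gamma\le7j$. Split the $n$ signs into $j$ blocks of size at least $n/(2j)$. By Paley–Zygmund and symmetry, a block sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. Hence

$$\Pr\big(X_u\ge\sqrt{nj/8}\big)\ge e^{-3j}\ge M/U .$$

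A binomial variable with integer mean has that mean as its median [19]. So at least $M$ devices reach this threshold with probability at least $1/2$. This gives $\Xi\ge Mnj/16$ and proves the claim.

*Local drift.* The law of $\mathbf v$ is polynomial in the array $a=(\partial_pf_u)_{u,p}$, and $\|a\|^2\le U\rho g$. At $a=0$, sign symmetry gives $\mathbb E\mathbf v=0$, $\mathbb E\mathbf v\mathbf v^\top=(\Xi/P)I$, and

$$\frac{\partial\,\mathbb E\mathbf v}{\partial a_{u,p}}=\mathbb E[\mathbf v\,X_u\mathbf 1\{p_u=p\}]=\frac\Xi{UP}e_p .$$

Therefore $\mathbb E\mathbf v=(\Xi/P)\nabla f+O(g)$ and $\mathbb E\mathbf v\mathbf v^\top=(\Xi/P)I+O(\sqrt g)$. The constants here depend only on $P,U,M,n,\rho$.

Write $h'$ for the gap after the update. Taylor's theorem and $\operatorname{tr}\nabla^2f\le P$ give

$$\mathbb Eh'\le h-\eta\frac\Xi Pg+O(\eta g^{3/2})+\frac{\eta^2}2\big(\Xi+O(\sqrt g)\big)+O(\eta^3).$$

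By (2), $g\le2Ph$. So there are $r_0\in(0,2\Delta]$ and $\eta_0>0$ such that

$$\mathbb Eh'\le(1-\eta\mu\Xi/P)h+\eta^2\Xi\qquad\text{for }h\le r_0,\ \eta\le\eta_0 .$$

Put $B=4P^2/(\mu^2\Xi)$. At steps $t=t_0,t_0+1,\dots$, use $\eta=2P/(\mu\Xi t)$. Choose $t_0\ge\max\{2,60B/r_0\}$ large enough that $\eta\le\eta_0$. While $h\le r_0$,

$$\mathbb Eh'\le(1-2/t)h+B/t^2 .$$

Suppose initially $h\le B/t_0$. Optional stopping bounds the probability of ever exceeding $r_0$ by $3B/(t_0r_0)\le1/20$. Induction gives $\mathbb E[h_t\mathbf 1_{\text{no exit}}]\le B/t$. After $\lceil10B/\epsilon\rceil$ steps, the total failure probability is at most $1/20+1/10$.

*Burn-in.* It remains to reach $h\le B/t_0$ with probability $9/10$, in a number of rounds independent of $\epsilon$.

In each such round, the server nominates a uniform device and uses one of its signs on a uniform coordinate. The resulting vector has norm one and mean $\nabla f/P$.

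Compare these iterates, with step $\eta\le1$, to $\bar w_{k+1}=\bar w_k-(\eta/P)\nabla f(\bar w_k)$. Smoothness and Assumption 2 give $h(\bar w_k)\le e^{-\mu\eta k/P}\Delta$. The error $\varepsilon_k=\mathbb E\|w_k-\bar w_k\|^2$ satisfies $\varepsilon_{k+1}\le(1+\eta)^2\varepsilon_k+\eta^2$, so $\varepsilon_k\le k\eta^2e^{2k\eta}$.

Choose $T_0>0$ with $e^{-\mu T_0/P}\Delta\le B/(2t_0)$, and take $k=\lceil T_0/\eta\rceil$. Then $\varepsilon_k\to0$ as $\eta\to0$, uniformly over instances. Since $h$ is $\sqrt P$-Lipschitz, a small fixed $\eta$ suffices. Finally, $10B/\epsilon\le4480P^2/(\mu^2Mn\Gamma\epsilon)$. ∎

### G. Proof of Lemma 5

If the reference qubit is $|0\rangle$, then $W^\dagger W=I$ returns the other registers to $|+\rangle|0\rangle$. If it is $|1\rangle$, the return amplitude is

$$\langle+,0|W^\dagger(\sigma_z\otimes Z)W|+,0\rangle=\tfrac12\sum_{\tau=\pm1}\tau f_u(w+\tau\tfrac\pi2e_p)=a,$$

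by (1). A click leaves the reference qubit in the unnormalized state $(\beta|0\rangle+a|1\rangle)/\sqrt{1+\beta^2}$. Measuring $\sigma_x$ and adding the false clicks gives the formula. ∎

### H. Proof of Lemma 6

For $\tau=i-1+t$ with $1\le i\le m$ and $0<t<1$, put

$$\Psi_u(\tau)=\Pr(\tau_u>\tau)=(1-\pi_u)^{i-1}(1-t\pi_u).$$

A vote recorded at time $\tau$ survives step 4 with probability $1-t\pi_u$. The density of a surviving vote $(p,s)$ from device $u$ is therefore

$$(1-\pi_u)^{i-1}\pi_u(p,s)(1-t\pi_u)=\pi_u(p,s)\Psi_u(\tau).$$

The device wins with conditional probability $\prod_{u'\ne u}\Psi_{u'}(\tau)$. Summing and integrating gives

$$\Pr(\text{vote }(p,s))=\sum_u\pi_u(p,s)\int_0^m\prod_{u'}\Psi_{u'}(\tau)\,d\tau=\bar\tau\sum_u\pi_u(p,s).$$

Clearly $\bar\tau\le m$. Also $\bar\tau\Lambda\le1$, because it is a probability. A union bound gives $\prod_u\Psi_u(\tau)\ge1-\tau\Lambda$. Integrating this up to $\min\{m,1/\Lambda\}$ proves the lower bound. ∎

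### I. Proof of Lemma 7

Put $y=g/\gamma$, $\Lambda_0=U\beta^2/(1+\beta^2)$, $\omega=\bar\tau\Lambda_0$ and $\omega_0=\min\{1,m\Lambda_0\}$. Define $Q=P^2\beta^2/(\gamma^2\omega_0)$. Then (4) follows from $1\le1/\omega_0\le1+1/(mU\beta^2)$.

Lemma 5 gives

$$\Lambda=\frac U{1+\beta^2}\Big(\beta^2+\nu+\frac{1-\nu}{UP}\sum_u\|\nabla f_u\|^2\Big).$$

By Assumption 1 and the choice of $\beta$, we have $\Lambda_0\le\Lambda\le2\Lambda_0\max\{1,y\}$. Lemma 6 now implies three facts:

- a vote arrives with probability at most $2\omega\max\{1,y\}$;
- $\omega\le\omega_0$;
- if $y\ge1$, then $\omega y\ge\frac12\min\{m\Lambda_0,\frac12\}\ge\omega_0/4$.

Lemmas 5 and 6, with $\nu\le1/2$, also give

$$\mathbb E[s\,\partial_pf\,\mathbf 1_{\rm vote}]=\bar\tau\,\frac{2(1-\nu)\beta Ug}{P(1+\beta^2)}\ge\frac{\omega g}{P\beta}=\omega y\ell\eta .$$

Therefore

$$\mathbb EY_b\le\omega\eta^2\big(2b\max\{1,y\}-\ell y\big).$$

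For $y\ge1$ this is at most $-\omega_0\ell\eta^2/8$. For $y<1$ it is at most $2b\omega_0\eta^2$. Substituting $\omega_0\eta^2=1/(\ell^2Q)$ finishes the proof. ∎

### J. Proof of Theorem 3

By (2), each round satisfies $h'-h\le Y_{1/2}$.

(a) Take $\gamma=\epsilon$ and $\ell=64$. Lemma 7 gives

$$\mathbb E[h'-h\mid w]\le-\frac{\mathbf 1\{g\ge\epsilon\}}{512Q}+\frac1{4096Q}.$$

Summing over rounds and using $0\le h\le2$,

$$\frac1K\sum_{k<K}\Pr(g(w_k)\ge\epsilon)\le\frac18+\frac{1024Q}K .$$

Take $K=\lceil8192Q\rceil$ and apply (4). For $\epsilon\ge P+1$ no round is needed, since $g\le P$.

(b) Consider a stage that starts with $h\le r\le\Delta$. For $\kappa\ge8\ln8$, take

$$\gamma=\mu r/2,\qquad\ell=40\kappa,\qquad\chi=\frac1{320rQ}.$$

By (4), $\chi<1$. Also $\eta^2\le\gamma/(\rho P\ell^2)\le r/\ell^2$.

While $h\le2r$, (2) gives $|\partial_pf|\le2\sqrt r$. Thus $x=\kappa Y_{1/2}/r$ satisfies $|x|\le3\kappa\eta/\sqrt r\le1$, and

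$$e^x-1\le x+x^2\le\frac\kappa r\,Y_{10\kappa}.$$

Put $\Phi=e^{\kappa h/r}$. By Lemma 7, its conditional expectation after one round is at most $(1-\chi)\Phi$ if $g\ge\gamma$, and at most $(1+4\chi)\Phi$ otherwise. In the latter case Assumption 2 gives $h<r/4$. In both cases,

$$\mathbb E[\Phi'\mid w]\le(1-\chi)\Phi+5\chi e^{\kappa/4}\qquad\text{while }h\le2r.\tag{5}$$

Run the stage for $k=\lceil\kappa/\chi\rceil\le2\kappa/\chi$ rounds, and call $h>2r$ an exit. Iterating (5) gives

$$\mathbb E[\Phi_k\mathbf 1_{\text{no exit}}]\le e^{-\kappa}e^\kappa+5e^{\kappa/4}\le6e^{\kappa/4}.$$

So the probability of no exit together with $h_k>r/2$ is at most $6e^{-\kappa/4}$.

Stopping (5) at the first exit bounds the exit probability by

$$e^{-2\kappa}\big(e^\kappa+10\kappa e^{\kappa/4}\big)\le2e^{-\kappa}.$$

The stage therefore ends with $h\le r/2$, except with probability at most $8e^{-\kappa/4}$.

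Run stages $i=J,J-1,\dots,1$ with $r_i=2^{i-J}\Delta$ and $\kappa_i=8\ln(8i)$. The total failure probability is at most $\sum_i1/(8i^2)<1/4$. On success, the final gap is at most $2^{-J}\Delta\le\epsilon$.

By (4), stage $i$ takes at most

$$640\kappa_i\left[\frac{4P^2}{\mu^2r_i}\Big(\frac1{mU}+\nu\Big)+\frac{2\rho P}\mu\right]$$

rounds. Since $r_i>2^{i-1}\epsilon$, we have $\sum_i\kappa_i/r_i=O(1/\epsilon)$. Also $\sum_i\kappa_i\le8J\ln(8J)$ and $m\ge n/5$. The stated bound follows. ∎

### K. Proof of Theorem 4

Use the instances of Lemma 3. An echo depends on $\theta$ only through $a=\partial_pf(w)$, where $|a|\le1/4$ and $\|\nabla_\theta a\|\le1/2$.

Put $y_s=(\beta+sa)/\sqrt{1+\beta^2}$. A click of sign $s$ has probability $p_s=((1-\nu)y_s^2+\nu)/2$, and $|\partial_ap_s|\le(1-\nu)|y_s|$. Hence

$$\frac{(\partial_ap_s)^2}{p_s}\le2\quad(p_s>0),\qquad|\partial_a\ln p_s|\le\nu^{-1/2}\quad(\nu>0).$$

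No click has probability $(1-\nu)(1-a^2)/(1+\beta^2)$. Its logarithmic derivative in $a$ has magnitude at most $8/15$.

It follows that every echo and every shot satisfies $\mathbb E\|\xi\|^2\le2$. When $\nu>0$, all outcome probabilities are positive and $\|\xi\|\le\nu^{-1/2}$.

The log-likelihood increments are martingale differences, so the complete record of all devices has $\operatorname{tr}I\le2KUn$. For $\nu>0$, Lemma 1 also bounds the transcript information by $8R\Gamma(2N+\Gamma/\nu)$. Fix a seed that succeeds with probability at least $1/2$, and apply Lemma 2 with $d=P$ to each bound. ∎
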